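# Learning Bayesian Networks with Few Cycles: An XP-Time Algorithm and the Limits of Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact structure learning for Bayesian networks that must be close to a sparse graph class $\Pi$. An optimal network whose moralized graph is a forest can be found in polynomial time. Grüttemeier and Komusiewicz [JAIR 2022] asked whether this remains true when the moralized graph may be $k$ edge deletions away from a forest. We show that it does: for arbitrary local scores, an optimal such network can be computed deterministically in $n^{O(k)}\cdot|I|^{O(1)}$ time, where $n$ is the number of variables and $|I|$ is the input size. Under the Exponential Time Hypothesis, the exponent is optimal up to a factor of $O(\log k)$.

We then show that this case is exceptional. Let $\Pi$ be any infinite class closed under subgraphs, and assume $\mathrm{P}\neq\mathrm{NP}$. If the constraint is placed on the skeleton, or if distance is measured by vertex deletions, then learning is polynomial for every fixed $k$ exactly when $\Pi$ has bounded dissociation number. For edge deletions in the moralized graph, forests are the only further tractable class that is closed under minors and disjoint unions.

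## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution for each variable given its parents. In *Bayesian Network Structure Learning* (BNSL), each possible parent set of each variable has a score, and the task is to find a DAG of maximum total score. Inference in the resulting network is NP-hard in general (Cooper, 1990). It is fast, however, if the *moralized graph* is tree-like. This undirected graph joins each variable to its parents and joins any two parents of a common child. One would therefore like to know for which notions of tree-likeness an optimal network can be found efficiently.

Grüttemeier and Komusiewicz (2022) made this question precise. One fixes a graph class $\Pi$ and requires that the moralized graph, or the underlying undirected graph (the *skeleton*), is at most $k$ vertex deletions, or at most $k$ edge deletions, away from $\Pi$. This gives four problems for each class.

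**Known Results.** Unconstrained BNSL is NP-hard (Chickering, 1996). The moralized graph is a forest exactly when every vertex has at most one parent, and an optimal network of this kind can be found in polynomial time (Edmonds, 1967; Chow & Liu, 1968). In contrast, it is NP-hard to learn paths (Meek, 2001), moralized graphs of treewidth two (Korhonen & Parviainen, 2013), and *polytrees*, the networks whose skeleton is a forest (Dasgupta, 1999). Harviainen, Sommer, and Sorge (2026) give recent exponential-time and approximation algorithms for polytrees.

The closest earlier algorithm is due to Gaspers, Koivisto, Liedloff, Ordyniak, and Szeider (2015). For fixed $k$, they use matroid intersection to find an optimal polytree in which deleting $k$ arcs leaves every vertex with at most one parent. Ganian and Korchemna (2021) give algorithms for instances where the graph of all *possible* arcs has a small feedback edge set. This restricts the input, whereas we restrict only the output.

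Korhonen and Parviainen (2015) showed that moralized graphs with a vertex cover of constant size can be learned in polynomial time. Grüttemeier and Komusiewicz (2022) extended this to constant *dissociation number*, the vertex deletion distance to maximum degree one, and proved NP-hardness for several larger classes. For moralized graphs with a feedback edge set of size $k$, they proved W[1]-hardness. They singled out polynomial-time solvability for constant $k$ as one of their two main open questions. They also asked which positive results survive when a given partial network has to be extended.

**Our Results.** Table 1 gives an overview.

*Table 1: Constrained BNSL for an infinite class $\Pi$ closed under subgraphs. "Polynomial" means polynomial for each fixed $k$.*

| Class $\Pi$ | Skeleton, either distance | Moralized graph, vertex deletions | Moralized graph, edge deletions |
|---|---|---|---|
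| Bounded dissociation number | polynomial (Prop 9) | polynomial (Prop 9) | polynomial (Prop 9) |
| Unbounded dissociation number, misses a forest | NP-h for $k=0$ (Prop 13) | NP-h for $k=0$ (Prop 13) | NP-h for $k=0$ (Prop 13) |
| Forests | NP-h for $k=0$ (Dasgupta, 1999) | NP-h for $k=1$ (Prop 15) | **XP (Thm 6)** |
| Proper superclass of the forests | NP-h for $k=0$ (Prop 14) | NP-h for $k=1$ (Prop 15) | NP-h for $k=0$ if closed under minors and disjoint unions (Prop 16) |

Our main result answers the question on feedback edge sets. It follows from an algorithm that completes a prescribed network of any size and density, as long as this network has few nontrivial components and the completion closes few new cycles.

The difficulty is that undirected cycles must be limited while directed cycles must be avoided. For polytrees, the first condition implies the second. Once undirected cycles are allowed, matroid intersection may return directed ones. One could guess which important vertices are joined by directed paths, but realizing such a guess is NP-hard already for two paths (Fortune, Hopcroft, & Wyllie, 1980). We prove that, for the guess belonging to the optimal network, the paths lying on cycles can be found one after another, each by a single arborescence computation that ignores all paths still to be found.

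We then classify three of the four problems for every infinite class closed under subgraphs. We classify the fourth for all classes closed under minors and disjoint unions, which include every base class considered by Grüttemeier and Komusiewicz.

## 2. Preliminaries

### 2.1 Notation

An arc $(u,v)$ has *tail* $u$ and *head* $v$. A *source* is a vertex without parents. Every vertex counts as its own ancestor and descendant. We write $\mathcal S(D)$ for the skeleton and $\mathcal M(D)$ for the moralized graph of a DAG $D$.

For an undirected multigraph $G=(V,E)$ with $c$ components, let $\operatorname{cyc}(G):=|E|-|V|+c$. This is the *feedback edge number*, the minimum number of edge deletions that turn $G$ into a forest. For a directed graph, $\operatorname{cyc}$, components, and bridges refer to the underlying multigraph. A *dissociation set* is a vertex set whose removal leaves maximum degree at most one. We write $mG$ for the disjoint union of $m$ copies of $G$, and $P_3$ for the path on three vertices.

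A graph class is *monotone* if it is closed under subgraphs. Throughout, $\Pi$ is monotone and infinite, so it contains all edgeless graphs. The classes $\Pi+kv$ and $\Pi+ke$ consist of the graphs that are at most $k$ vertex deletions, respectively edge deletions, away from $\Pi$. The edgeless graphs, the graphs of maximum degree at most one, and the forests form the classes $\Pi_0$, $\Pi_1$, and $\Pi_F$.

### 2.2 Bayesian Network Structure Learning

**Problem Definitions.** Each vertex $v\in N$ has a local score $f_v:2^{N\setminus\{v\}}\to\mathbb N_0$. The score of a DAG on $N$ is $\sum_v f_v(P_v)$, where $P_v$ is the parent set of $v$.

> $(\Pi+e)$-**Moral BNSL**
> **Input:** A vertex set $N$, local scores, and integers $t,k$.
> **Question:** Does some DAG $D$ on $N$ with $\mathcal M(D)\in\Pi+ke$ have score at least $t$?

Replacing $\Pi+ke$ by $\Pi+kv$ gives $(\Pi+v)$-Moral BNSL. Replacing $\mathcal M$ by $\mathcal S$ gives the two Skeleton problems.

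**Input Representation.** An instance $I$ with $n$ vertices lists the *potential parent sets* of each vertex, namely $\emptyset$ and the sets with positive score. Scores are written in binary. Replacing any other parent set by $\emptyset$ does not lower the score and preserves monotone constraints. Thus it suffices to consider networks that use potential parent sets.

### 2.3 Algorithmic Tools

A problem is in XP if it can be solved in $|I|^{g(k)}$ time for a computable function $g$. We use that the following objects can be computed in polynomial time whenever they exist:

- a maximum-weight spanning arborescence with a given root (Edmonds, 1967);
- a maximum-weight common independent set of a given size in two matroids (Frank, 1981);
- a maximum-weight perfect matching (Edmonds, 1965).

## 3. BNSL with Bounded Feedback Edge Number

In this section we show that $(\Pi_F+e)$-Moral BNSL is in XP. A solution has at most $k$ vertices with several parents, and their parent sets can be guessed. What remains is the following problem.

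> **Network Completion**
> **Input:** A DAG $D_0=(N,A_0)$, local scores, and integers $t,k$.
> **Question:** Can we give each source of $D_0$ at most one parent so that the result is a DAG $D$ with score at least $t$ and $\operatorname{cyc}(D)\le\operatorname{cyc}(D_0)+k$?

Let $q$ be the number of components of $D_0$ that contain an arc. In Section 3.1, we split the new arcs that lie on cycles into $O(k+q)$ directed paths. In Section 3.2, we recover such a path from its endpoints. Section 3.3 combines these steps.

### 3.1 Cyclic Arcs and Segments

Call the sources of $D_0$ *free*. For each free vertex $v$, we add a dummy vertex $v^\circ$, which is isolated in $D_0$ and is not free. The *candidate arcs* into $v$ are the arcs $(u,v)$ of weight $f_v(\{u\})$, for all original vertices $u\neq v$, and the arc $(v^\circ,v)$ of weight $f_v(\emptyset)$. From now on, $N$ includes the dummy vertices.

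A *completion* consists of exactly one candidate arc into each free vertex. It is *feasible* if adding it to $D_0$ gives a DAG and increases $\operatorname{cyc}$ by at most $k$. Dummy arcs lie on no cycle, so our task is to find a heaviest feasible completion.

To remove ties, number the candidate arcs $e_1,\dots,e_M$ and replace the weight $w(e_i)$ by $2^Mw(e_i)+2^{i-1}$. Distinct arc sets now have distinct weights, and strict inequalities between the old weights are preserved. Let $B$ be the unique heaviest feasible completion, and let $D:=(N,A_0\cup B)$. An arc of $B$ is *cyclic* if it is not a bridge of $D$.

**Lemma 1.** *The cyclic arcs can be partitioned into at most $6(k+q)$ directed paths, called segments, with the following property. For each segment there is a set $Z$ of free vertices such that*

*a) $Z$ consists of the inner vertices of the segment and of trees that hang from them, where the arcs of these trees are bridges directed away from the segment, and*

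*b) apart from the first and last arc of the segment, no arc of $D$ has exactly one endpoint in $Z$.*

*Proof.* In $\mathcal S(D)$, contract each of the $q$ nontrivial components of $D_0$ into a *big* node, keeping loops and parallel edges from $B$. All other nodes are *small*. A small node has at most one incoming arc. The resulting multigraph has edge set $B$ and feedback edge number $\operatorname{cyc}(D)-\operatorname{cyc}(D_0)\le k$. Its non-bridges are the cyclic arcs.

Repeatedly delete small nodes of degree at most one. This deletes no cyclic arc. Call a remaining node a *junction* if it is big or has degree at least three. Every cycle contains a big node, since a cycle of small nodes would be directed. Hence the remaining edges split into *threads*: paths, possibly closed, between junctions, whose inner nodes are small and have degree two.

Suppose there are $e$ threads and $b$ small junctions. Then $e\le k+q+b$ and $3b\le 2e$, so $e\le 3(k+q)$. No inner node has two incoming arcs, so each thread consists of at most two directed paths. The arcs of a thread are either all cyclic or all bridges. We take the directed paths of the cyclic threads as segments.

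The incoming arc of an inner vertex of a segment lies on the segment. Every arc at this vertex that is not on the segment therefore leads into a deleted tree. All nodes of this tree are small, so it is directed away from the segment. This proves a) and b). $\square$

### 3.2 Finding a Segment

Let $J$ be a set of candidate arcs that have already been fixed, and let $x$ be a vertex. Let $O$ be the set of free vertices other than $x$ that have no incoming arc in $J$. We call the vertices outside $O\cup\{x\}$ *closed*. Fix a vertex $y\in O$.

**Definition 2.** Let $y\in X\subseteq O$. A candidate arc into $X$ is *external* if its tail lies in $(O\setminus X)\cup\{x\}$. Let $T$ consist of exactly one candidate arc into each vertex of $X$. The *chain* of $v\in X$ is obtained by following $T$ backwards from $v$ until $X$ is left. We call $T$ an *attachment of $X$* if

a) $T$ has no directed cycle, and

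b) the chain of $y$ leaves $X$ through an external arc.

If $X$ has an attachment, then $T(X)$ denotes the heaviest one.

There is an equivalent description. Define the *walk* of $v$ like its chain, except that on reaching a closed vertex we continue at $y$. Then $T$ is an attachment exactly if the walk of every vertex of $X$ ends with an external arc. In other words, attachments are the spanning arborescences of the graph obtained by merging $(O\setminus X)\cup\{x\}$ into a root and merging the closed vertices into $y$. Thus $T(X)$ can be computed in polynomial time. Note that the chain of $y$ in $T(O)$ is a path from $x$ to $y$.

To analyze $T(O)$, we grow $X$ one vertex at a time. This is modeled on the growth path in the arborescence algorithm of Gabow, Galil, Spencer, and Tarjan (1986).

**Lemma 3.** *Suppose that $T(X)$ has exactly one external arc, that its tail $p$ lies in $O$, and that $X\cup\{p\}$ has an attachment. Then $T(X\cup\{p\})$ has exactly one external arc.*

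*Proof.* Let $T:=T(X)$ and $T':=T(X\cup\{p\})$. Let $R\subseteq X$ contain the vertices whose walk in $T'$ ends with a different external arc than the walk of $p$. No walk in $T'$ passes between $R$ and $(X\cup\{p\})\setminus R$.

Exchange the arcs into $R$ between $T$ and $T'$. In the modified $T$, a walk follows $T$ until it ends or enters $R$. In the latter case, it follows $T'$ inside $R$ to an external arc. In the modified $T'$, a walk starting in $R$ follows $T$ until it reaches $(X\cup\{p\})\setminus R$. This happens because all walks of $T$ lead to $p$. From any vertex of that set, the walk follows $T'$ to an external arc.

Thus both modified sets are attachments. Their total weight is unchanged and both optima are unique, so $T$ and $T'$ agree on $R$. The walk in $T$ of a vertex of $R$ would then end without reaching $p$, which is impossible. Hence $R=\emptyset$. $\square$

The next proposition is the core of the algorithm. The attachment $T(O)$ is computed without regard to directed or undirected cycles through $D_0$, yet it contains a segment of the optimal network.

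**Proposition 4.** *Let $\sigma$ be a segment from $x$ to $y$. Let $J$ be a union of other segments that contains every cyclic arc whose head is a proper descendant of $y$ in $D$. Then the chain of $y$ in $T(O)$ is $\sigma$.*

*Proof.* Let $Z$ be the set given by Lemma 1 for $\sigma$, let $W$ be the set of descendants of $y$ in $D$, and let $U:=Z\cup W$. Lemma 1 implies the following facts:

- The sets $Z$ and $W$ are disjoint, $Z\cup\{y\}\subseteq O$, and $x\notin U$.
- No arc of $D$ leaves $U$, and every arc leaving $Z$ has head $y$.
- All parents of vertices of $Z$ lie in $Z\cup\{x\}$.

*Intuition.* We find a set $X\subseteq U$ whose best attachment has a single external arc, which comes from outside $U$. We then copy part of this attachment into $D$. Removing the old arc into $y$ destroys one cycle, which pays for the one cycle that the external arc may close.

*Construction.* Every set $X$ with $y\in X\subseteq O\cap U$ has an attachment, namely the arcs of $B$ into $X$. Start with $X=\{y\}$, for which $T(X)$ is a single external arc. As long as the tail of the external arc lies in $U$, and hence in $O$, add it to $X$. By Lemma 3, we end with a set $X\subseteq O\cap U$ such that $T:=T(X)$ has exactly one external arc, and the tail $p$ of this arc is not in $U$.

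Let $X_1$ contain the vertices whose chain in $T$ ends with the external arc. Then $y\in X_1$. Let $X_2:=X\setminus X_1$. The parent in $T$ of a vertex of $X_2$ is closed or lies in $X_2$. Set
$$S:=X_1\cup(X\cap Z).$$
Exchange the arcs into $S$ between $T$ and $B$, and call the results $T'$ and $B'$. Let $D':=(N,A_0\cup B')$.

**Claim 1.** *$T'$ is an attachment of $X$.*

*Proof.* The vertices of $\sigma$ that lie in $X$ belong to $S$. Hence the chain of $y$ in $T'$ follows $\sigma$ and leaves $X$ through an external arc.

Suppose that $T'$ has a directed cycle, and follow it backwards. If it meets $Z$, then it stays in $Z$ and consists of arcs of $B$. If it avoids $Z$ but meets $X_2$, then it stays in $X_2\setminus Z$ and consists of arcs of $T$. Otherwise, it lies in $X_1$ and consists of arcs of $B$. Each case is impossible. $\Diamond$

**Claim 2.** *$D'$ is a DAG.*

*Proof.* Partition $N$ into
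$$N_1:=N\setminus U,\quad N_2:=X_1,\quad N_3:=W\setminus X_1,\quad N_4:=X_2\cap Z,\quad N_5:=Z\setminus X.$$
Vertices of $N_1$ keep their parents, which lie in $N_1$. The parent of a vertex of $N_2$ lies in $N_2$ or equals $p\in N_1$. Vertices of $N_3$ keep their parents. These lie outside $Z$ because $y\notin N_3$, and hence they lie in $N_1\cup N_2\cup N_3$. The parent of a vertex of $N_4$ is closed or lies in $X_2$, so it is not in $N_5$.

Thus no arc of $D'$ leads from $N_j$ to $N_i$ with $i<j$. Within each $N_i$, the arcs all come from $D$ or all come from $T$. Hence there is no directed cycle. $\Diamond$

**Claim 3.** $\operatorname{cyc}(D')\le\operatorname{cyc}(D)$.

*Proof.* Obtain $D^-$ from $D$ by deleting the vertices of $Z$ and all arcs into $X_1$. This deletes the cyclic arc into $y$, so $\operatorname{cyc}(D^-)\le\operatorname{cyc}(D)-1$.

We show that distinct vertices $u,u'\in X_1\cap W$ lie in different components of $D^-$. Choose their names so that $u$ is not an ancestor of $u'$ in $D$. Then $u$ is a proper descendant of $y$. Since $u\in O$, it has exactly one incoming arc $e$, and $e\in B\setminus J$. By the assumption on $J$, the arc $e$ is a bridge of $D$. A directed path from $y$ to $u$ uses $e$, while a directed path from $y$ to $u'$ does not. Therefore $e$ separates $u$ from $u'$, and $e$ is not present in $D^-$.

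Now build $D'$ from $D^-$. First, add the vertices of $X_1\cap Z$ as isolated vertices. Second, add the arcs of $T$ inside $X_1$. They form a tree on vertices from pairwise different components, so they close no cycle. Third, add the external arc, which increases $\operatorname{cyc}$ by at most one. Finally, add the vertices of $N_4\cup N_5$ in a topological order of $D'$. Each is added together with a single arc, which does not change $\operatorname{cyc}$. $\Diamond$

By Claims 2 and 3, the completion $B'$ is feasible. By Claim 1,
$$w(B')-w(B)=w(T)-w(T')\ge 0 .$$
Since $B$ is the unique optimum, $B'=B$. Thus $T$ and $B$ agree on $X_1$. The chain of $y$ in $T$ therefore follows $B$ until it first leaves $U$. Consequently, this chain is $\sigma$, and $p=x$.

It remains to pass from $X$ to $O$. The arcs of $B$ into $O$ form an attachment, so $T(O)$ exists. Its arcs into $X$ form an attachment of $X$, and so they weigh at most $w(T)$. Since $p=x$, no arc of $T$ has its tail in $O\setminus X$. Replacing the arcs of $T(O)$ into $X$ by $T$ thus gives an attachment of $O$ that is at least as heavy. By uniqueness, $T\subseteq T(O)$. $\square$

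### 3.3 An XP-time Algorithm for $(\Pi_F+e)$-Moral BNSL

Once the cyclic arcs are known, only bridges are missing. We find them by matroid intersection, as Gaspers et al. (2015) do for polytrees.

**Theorem 5.** *Network Completion can be solved in $n^{O(k+q)}\cdot|I|^{O(1)}$ time.*

*Proof. Algorithm.* Iterate over all sequences of at most $6(k+q)$ vertex pairs. For each sequence, start with $J=\emptyset$ and do the following.

1. For each pair $(x,y)$ in turn, compute $T(O)$ for the current $J$, and add the chain of $y$ to $J$. Discard the sequence if $y\notin O$ or if $O$ has no attachment.
2. Compute a heaviest set $F$ that consists of one candidate arc into each free vertex not yet entered by $J$, and that forms a forest after the components of $(N,A_0\cup J)$ are contracted. Discard the sequence if there is no such set.
3. Record $J\cup F$ if it is a feasible completion.

Return the heaviest recorded completion.

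*Running Time.* There are $n^{O(k+q)}$ sequences. Step 1 needs one arborescence computation per pair. Step 2 is the intersection of a partition matroid and a graphic matroid. All weights have polynomially many bits.

*Correctness.* Only feasible completions are recorded, so it suffices to show that $B$ is recorded. Sort the segments by their last vertices, in reverse topological order of $D$, and consider the sequence of their endpoint pairs.

Let a segment end in $y$. A cyclic arc whose head is a proper descendant of $y$ lies on a segment that ends in a proper descendant of $y$. That segment comes earlier in the sequence. By induction and Proposition 4, Step 1 thus recovers all segments.

At this point, $J$ is the set of cyclic arcs. All arcs of $B\setminus J$ are bridges, so $B\setminus J$ is eligible in Step 2. Moreover, every eligible set $F$ adds only bridges to the DAG $(N,A_0\cup J)$, so $J\cup F$ is feasible. Since $B$ is the unique optimum, Step 2 returns $B\setminus J$. $\square$

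**Theorem 6.** *$(\Pi_F+e)$-Moral BNSL can be solved in $n^{O(k)}\cdot|I|^{O(1)}$ time.*

*Proof.* We first observe that every DAG $D$ satisfies
$$\sum_{v:\,P_v\neq\emptyset}(|P_v|-1)\le\operatorname{cyc}(\mathcal M(D)).\tag{1}$$
Indeed, let $v$ be a vertex without children. Its neighborhood in $\mathcal M(D)$ is the clique $P_v$. Deleting $v$ from $\mathcal M(D)$ lowers $\operatorname{cyc}$ by $\max(|P_v|-1,0)$ and leaves a supergraph of $\mathcal M(D-v)$. Now (1) follows by induction.

*Algorithm.* Iterate over all DAGs $D_0$ on the input vertices that have at most $4k$ arcs and satisfy $k':=k-\operatorname{cyc}(\mathcal M(D_0))\ge0$. For each of them, compute an optimal completion with budget $k'$ by Theorem 5. Return the best network found.

*Running Time.* There are $n^{O(k)}$ choices for $D_0$, and each has $q\le4k$.

*Correctness.* Let $\mu(D)$ be the number of edges of $\mathcal M(D)$ that are not in $\mathcal S(D)$. The two graphs have the same components, so $\operatorname{cyc}(\mathcal M(D))=\operatorname{cyc}(D)+\mu(D)$. Completing $D_0$ to $D$ creates no new pair of vertices with a common child. Hence $\mu(D)\le\mu(D_0)$, that is,
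$$\operatorname{cyc}(\mathcal M(D))\le\operatorname{cyc}(\mathcal M(D_0))+\operatorname{cyc}(D)-\operatorname{cyc}(D_0).\tag{2}$$
Thus every network found by the algorithm satisfies the constraint.

Conversely, let $D$ be an optimal solution. Let $K$ consist of all vertices with at least two parents, together with their parents, and let $D_0$ contain the arcs of $D$ inside $K$. By (1), at most $2k$ arcs enter vertices with at least two parents. There are at most $2k$ other vertices in $K$, so $D_0$ has at most $4k$ arcs.

The network $D$ arises from $D_0$ by giving each source at most one parent. No added arc joins two vertices of $K$, so $\mu(D)=\mu(D_0)$ and (2) holds with equality. Therefore $D$ is a feasible completion of $D_0$ with budget $k'$. $\square$

Theorem 5 does not restrict the size of $D_0$. Guessing up to $q$ vertices and one potential parent set for each of them thus also extends the result of Gaspers et al. (2015) to skeletons with cycles.

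**Corollary 7.** *An optimal network with $\operatorname{cyc}(\mathcal S(D))\le k$ in which at most $q$ vertices have more than one parent can be computed in $|I|^{O(k+q+1)}$ time.*

### 3.4 A Lower Bound on the Exponent

The following reduction adapts the W[1]-hardness proof of Grüttemeier and Komusiewicz (2022) to sparse patterns.

**Proposition 8.** *Unless the Exponential Time Hypothesis fails, $(\Pi_F+e)$-Moral BNSL cannot be solved in $g(k)\cdot|I|^{o(k/\log k)}$ time for any function $g$.*

*Proof.* In Partitioned Subgraph Isomorphism, we are given a graph $H$ with $h$ edges and no isolated vertices, and a graph $G$ whose vertex set is partitioned into classes $V_i$ for $i\in V(H)$. We must choose one vertex per class so that every edge of $H$ is mapped to an edge of $G$. Under the hypothesis, this cannot be done in $g(H)\cdot|G|^{o(h/\log h)}$ time (Marx, 2010).

*Construction.* Take the vertices of $G$, two vertices $a,b$, and a vertex $w_{ij}$ for each edge $ij$ of $H$. For each edge $uv$ between $V_i$ and $V_j$, set $f_{w_{ij}}(\{u,v,a,b\}):=1$. All other scores are $0$. Set $t:=h$ and $k:=4h+|V(H)|\le6h$.

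*Correctness.* Consider a network of score $h$ that uses potential parent sets, and let $Y$ be the set of vertices of $G$ that serve as parents. The only nontrivial component of its moralized graph has $h+|Y|+2$ vertices and $5h+2|Y|+1$ edges. Its feedback edge number is thus $4h+|Y|$. Since $Y$ meets every class, this is at most $k$ exactly if $Y$ contains one vertex per class. $\square$

## 4. Constrained BNSL for Arbitrary Monotone Classes

We now ask which other classes admit a result like Theorem 6. In this section, all networks use potential parent sets. The *graph* of a network is its skeleton or its moralized graph, depending on the problem. For $k=0$, the two distances coincide, and we speak simply of the skeleton problem and the moral problem for $\Pi$.

### 4.1 Classes with Bounded Dissociation Number

The positive side of the classification is a direct extension of the matching technique of Grüttemeier and Komusiewicz (2022). A similar boundary appears for subgraph problems (Jansen & Marx, 2015).

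**Proposition 9.** *If $\Pi$ has bounded dissociation number, then all four problems can be solved in pol.ynomial time for each fixed $k$.*

*Proof.* The class $\Psi\in\{\Pi+kv,\Pi+ke\}$ is monotone and has bounded dissociation number. Fix a graph on a set $S$ of bounded size. A *type* specifies one or two new vertices and their edges to each other and to $S$. Every graph in $\Psi$ arises from some such $S$ by adding copies of types.

The vectors of multiplicities that yield members of $\Psi$ form a downward-closed set. By the lemma of Dickson (1913), this set is a finite union of products of intervals, each of the form $\{0,\dots,b\}$ or $\mathbb N_0$. Hence there is a finite list of *templates* $(H,S,\mathcal T)$, with $S\subseteq V(H)$, such that $\Psi$ consists exactly of the graphs obtained from some $H$ by adding any number of copies of types from $\mathcal T$.

*Algorithm.* Guess a template, a placement of $H$ on a set $K\subseteq N$, a linear order on $K$, and potential parent sets for $K$. Let $A_K$ be the resulting arc set. We require that the arcs of $A_K$ inside $K$ respect the order, and that the edges of its graph inside $K$ belong to $H$.

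For a set $Q\subseteq N\setminus K$ of size one or two, consider the arc sets $A_Q$ that give the vertices of $Q$ parent sets within $S\cup Q$. Call $A_Q$ *admissible* if

1. $A_K\cup A_Q$ together with the order on $K$ is acyclic, and
2. some type from $\mathcal T$, placed on $Q$, contains every edge of the graph of $A_K\cup A_Q$ that meets $Q$, and $H$ contains every edge of this graph inside $K$.

Give $Q$ the best score of an admissible $A_Q$, and forbid $Q$ if there is none. A heaviest partition of $N\setminus K$ into allowed singletons and pairs can be found by weighted matching.

*Correctness.* Every solution yields such a guess and such a partition. Conversely, each edge in the graph of a combined network is caused by a single parent set, so the graph lies in $\Psi$ by Condition 2. By Condition 1, no part contains a directed cycle, and every directed path from $K$ to $K$ through at most one part moves forward in the order. Since no arc joins two parts, the network is acyclic. $\square$

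### 4.2 Tools for the Hardness Proofs

In the constructions, we list *options*. These are parent sets with score $1$, unless stated otherwise, and all other scores are $0$. We may declare a vertex *forced*. Its options then receive a common score that exceeds the sum of all scores of unforced vertices, and this amount is added to the stated threshold $t$. Thus every forced vertex must take an option.

Let $\Pi^*:=\{H\mid mH\in\Pi\text{ for all }m\}$. If all components of $G$ are subgraphs of one graph $H\in\Pi^*$, then $G\in\Pi^*$. If $\Pi$ has unbounded dissociation number, then $P_3\in\Pi^*$, because the vertices of a maximal packing of copies of $P_3$ form a dissociation set.

The first lemma uses disjoint copies in the manner of Lewis and Yannakakis (1980).

**Lemma 10.** *Let $\mathcal B$ be a finite set of graphs outside $\Pi^*$. Suppose that an NP-hard problem is mapped in polynomial time to instances with polynomially bounded scores such that*

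*a) for yes-instances, some network of score at least $t$ has its graph in $\Pi^*$, and*

*b) for no-instances, the graph of every network of score at least $t$ contains a member of $\mathcal B$.*

*Then the problem for $\Pi$ with $k=0$ is NP-hard.*

*Proof.* Choose $m$ such that $mH\notin\Pi$ for all $H\in\mathcal B$, and let $L$ be the sum of all scores. Take $M:=m|\mathcal B|L+1$ disjoint copies of the instance, with threshold $Mt$. A yes-instance reaches the threshold by a). For a no-instance, consider a network whose graph is in $\Pi$. At most $m|\mathcal B|$ copies contain a member of $\mathcal B$, so its score is at most $M(t-1)+m|\mathcal B|L<Mt$. $\square$

Fix $c\in\{2,3\}$. To *attach a block* at a vertex $z$ means to add $c-1$ new vertices that form a clique with $z$. A *$j$-star* consists of $j$ blocks attached at one vertex. A *block path* is built from a single vertex by repeatedly attaching a block at a vertex added in the previous step. For $c=2$, these are ordinary stars and paths.

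**Lemma 11.** *If $\Pi^*$ contains the $2$-star but not every block path, then the moral problem for $\Pi$ is NP-hard. If $c=2$, then so is the skeleton problem.*

*Proof.* Start with the $3$-star if it is in $\Pi^*$, and with the $2$-star otherwise. Keep attaching a block at a vertex added in the previous step, as long as the graph stays in $\Pi^*$. This process ends with some $H\in\Pi^*$. Let $H^+\notin\Pi^*$ be the next graph and $H^-$ the preceding one. Thus $H$ arises from $H^-$ by attaching a block at a vertex $z$.

*Construction.* We reduce from Satisfiability where each literal occurs at most twice (Tovey, 1984). If the $3$-star is in $\Pi^*$, we add the clause $x\vee\bar x$ for each variable $x$.

A vertex $v$ *attaches at* $u$ if it takes the option $\{u\}$ for $c=2$, or the option $\{u,v'\}$ with a private source $v'$ for $c=3$. For each variable, build a copy of $H^-$ from forced vertices. Add two literal vertices that may attach at the vertex $z$ of this copy. For each clause, add a forced vertex that may attach at any of its literals. Let $t$ be the number of variables. Let $\mathcal B$ contain $H^+$, and also the $3$-star if it is not in $\Pi^*$.

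*Correctness.* Given a satisfying assignment, attach the false literals, and attach each clause at a true literal. Every component is then a subgraph of $H$.

Conversely, consider a network that reaches the threshold and contains no member of $\mathcal B$. No clause attaches at an attached literal, as this would create $H^+$. The two literals of a variable are not both attached, because this would create a forbidden $3$-star or leave no option for $x\vee\bar x$. Hence exactly one literal per variable is attached, and the remaining literals satisfy all clauses. Now apply Lemma 10. $\square$

The last tool is a standard use of Ramsey's theorem, in the spirit of Lund and Yannakakis (1993).

**Lemma 12.** *Let $r\ge2$. Given a graph $G$ and an integer $t$, it is NP-hard to distinguish whether $G$ has an independent set of size $t$ or every set of $t$ vertices contains a clique of size $r$.*

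*Proof.* For each $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\delta}$ from those with independence number at most $n^\delta$ (Zuckerman, 2007). Set $\delta:=1/(2r)$ and $t:=\lceil n^{1-\delta}\rceil$. In the second case, a set without an $r$-clique has at most $(n^\delta+1)^{r-1}=O(\sqrt n)$ vertices. This is less than $t$ for large $n$. $\square$

### 4.3 Classes That Miss a Forest

**Proposition 13.** *If $\Pi$ has unbounded dissociation number and misses a forest, then the skeleton problem and the moral problem for $\Pi$ are NP-hard.*

*Proof.* Let $G^{(i)}$ arise from $G$ in $i$ rounds, each of which attaches a new leaf to every vertex. The tree $P_3^{(i)}$ contains every tree on at most $i+1$ vertices. Hence there is a largest $i$ with $P_3^{(i)}\in\Pi^*$.

The class $\Psi:=\{G\mid G^{(i)}\in\Pi\}$ is monotone, and it satisfies $P_3\in\Psi^*$ and $P_3^{(1)}\notin\Psi^*$. Both problems for $\Psi$ reduce to those for $\Pi$ by adding the new leaves as forced children. It thus suffices to prove hardness for $\Psi$.

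If $\Psi^*$ misses a path, then Lemma 11 applies with $c=2$. Otherwise, we follow Meek (2001) and reduce from Hamiltonian Path with prescribed distinct endpoints (Garey & Johnson, 1979). Attach a path with two new vertices at each endpoint. Give each vertex the option $\{u\}$ for every neighbor $u$, and set $t:=|N|-1$. The graphs of the networks with score $t$ are exactly the spanning trees.

A Hamiltonian path belongs to $\Psi^*$. If there is none, consider any spanning tree and its path between the two new leaves. Some further vertex is adjacent to an original vertex on this path. That original vertex has distance at least two from both ends, so the tree contains $P_3^{(1)}$. Lemma 10 applies with $\mathcal B=\{P_3^{(1)}\}$. $\square$

### 4.4 Classes That Contain All Forests

**Proposition 14.** *If $\Pi_F\subseteq\Pi$, then the skeleton problem for $\Pi$ is NP-hard.*

*Proof.* **Case 1: $\Pi$ contains all bipartite graphs.** Following Chickering (1996), we reduce from Maximum Acyclic Subgraph. For each arc $e=(u,v)$, add a vertex $x_e$ with the option $\{u\}$. Force each non-source $v$ to take the parent set $\{x_e\mid e\text{ enters }v\}$. A set of vertices $x_e$ can take their options exactly if the corresponding arcs are acyclic. Every skeleton is bipartite.

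**Case 2: $K_{r,r}\notin\Pi$ for some $r\geq2$.** Let $(G,t)$ be as in Lemma 12. Create $r$ *ports* for each $r$-clique of $G$. Give each vertex $u$ of $G$ one option, consisting of a private source and the ports of all $r$-cliques that contain $u$. An independent set yields a disjoint union of stars. If all vertices of an $r$-clique take their options, then the skeleton contains $K_{r,r}$. $\square$

Next, we show that Theorem 6 has no analogue for even one vertex deletion.

**Proposition 15.** *If $\Pi_F\subseteq\Pi$, then $(\Pi+v)$-Moral BNSL is NP-hard for $k=1$.*

*Proof. Construction.* We encode a CNF formula by a path problem with forbidden pairs, an idea due to Gabow, Maheshwari, and Osterweil (1976). Build a DAG $H$ from a vertex $a$ to a vertex $b$ by joining the following parts in series:

- for each variable, two parallel paths, one for each truth value;
- for each clause, one parallel vertex for each of its literals.

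Pair every literal vertex with a private vertex on the path that makes this literal false. The pairs are disjoint. The formula is satisfiable exactly if some $a$–$b$ path contains at most one vertex of each pair.

Add a vertex $s$ with the option $\{b\}$. Give each vertex $v\ne a$ of $H$ the option $\{s\}$, and the option $\{u\}$ for each arc $(u,v)$ of $H$. If $v$ is paired with $v'$, also give it the option $\{v',s\}$ with score $2$. Let $t$ be $|V(H)|$ plus the number of pairs.

*Correctness.* Each option has at most one vertex other than $s$. Deleting $s$ from any moralized graph therefore leaves a forest, and the constraint always holds.

In each pair, at most one vertex can score $2$. Thus a network reaches $t$ exactly if all vertices except $a$ take an option and one vertex of each pair scores $2$. In such a network, no ancestor of $b$ has the parent $s$. The ancestors of $b$ hence form an $a$–$b$ path that misses one vertex of each pair.

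Conversely, suppose that such a path exists. Use its arcs and the arc $(b,s)$. In each pair, let one vertex off the path score $2$. Give all remaining vertices off the path the parent $s$. This network is acyclic and has score $t$. $\square$

**Proposition 16.** *If $\Pi$ is minor-closed and contains all disjoint unions of triangles, then the moral problem for $\Pi$ is NP-hard.*

*Proof.* If $\Pi$ contains all graphs, then this is unconstrained BNSL. Otherwise, $K_{r,r}\notin\Pi$ for some $r\geq2$. We use blocks with $c=3$.

**Case 1: The $2$-star is not in $\Pi^*$.** We reduce from Independent Set in cubic graphs (Garey & Johnson, 1979). Given $(G,t)$, let $N:=E(G)$. For each vertex of $G$, give one of its three edges the other two as an option. An independent set yields disjoint triangles. The options of two adjacent vertices yield a $2$-star. Lemma 10 applies.

**Case 2: The $2$-star is in $\Pi^*$, but some block path is not.** Lemma 11 applies.

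**Case 3: All block paths are in $\Pi^*$.** Let $(G,t)$ be as in Lemma 12, and create $r$ ports for each $r$-clique. For a vertex $u$ of $G$, let $p_1,\dots,p_\ell$ be the ports of the $r$-cliques containing it. Create vertices $u_0,\dots,u_{\ell+1}$. For $1\le i\le\ell$, the vertex $u_i$ is forced and has the options $\{u_{i-1},p_i\}$ and $\{u_{i+1}\}$. The vertex $u_{\ell+1}$ has the option $\{u_\ell\}$. If it takes this option, we call $u$ *selected*. Acyclicity then makes $u_\ell,\dots,u_1$ take their first options.

Given an independent set, select its vertices and use the second options for all others. Every component is a subgraph of a block path, so the moralized graph is in $\Pi$. If an entire $r$-clique is selected, then contracting the paths $u_0,\dots,u_{\ell+1}$ yields a $K_{r,r}$ minor, so the moralized graph is not in $\Pi$. $\square$

### 4.5 The Classification

Propositions 9, 13, 14, and 15 give the following dichotomy.

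**Theorem 17.** *Let $\Pi$ be an infinite monotone class. If $\Pi$ has bounded dissociation number, then $(\Pi+v)$-Skeleton BNSL, $(\Pi+e)$-Skeleton BNSL, and $(\Pi+v)$-Moral BNSL are solvable in polynomial time for each fixed $k$. Otherwise, each of them is NP-hard for some $k\le1$.*

The fourth problem has one more tractable case.

**Corollary 18.** *Let $\Pi$ be an infinite class closed under minors and disjoint unions. If $\Pi\in\{\Pi_0,\Pi_1,\Pi_F\}$, then $(\Pi+e)$-Moral BNSL is solvable in polynomial time for each fixed $k$. Otherwise, it is NP-hard for $k=0$.*

*Proof.* If $P_3\notin\Pi$, then $\Pi\in\{\Pi_0,\Pi_1\}$ and Proposition 9 applies. If $\Pi$ contains a cycle, then it contains all disjoint unions of triangles and Proposition 16 applies. Otherwise, $\Pi\subseteq\Pi_F$ has unbounded dissociation number, and either Theorem 6 or Proposition 13 applies. $\square$

## 5. Conclusion

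Optimal Bayesian networks remain efficiently learnable when the moralized graph may have a constant number of edges more than a forest. Among classes closed under minors and disjoint unions, this is the only tractable constraint in the framework that does not bound the dissociation number.

Two questions remain open. First, we have not classified $(\Pi+e)$-Moral BNSL for all monotone classes that properly contain the forests. Second, Network Completion with $k=0$ is matroid intersection for every $q$. Can the dependence on $q$ in Theorem 5 be removed for every fixed $k$? This would allow one to extend an arbitrary partial network optimally, provided that few new cycles are closed.
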